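# ON FINITE TERMINATION OF A NEWTON-LIKE METHOD FOR ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner and Byers [*IEEE Trans. Autom. Control*, 43 (1998), pp. 101–107] equipped Newton's method for the continuous algebraic Riccati equation with step sizes from the interval $[0,2]$. We study what such step sizes can achieve when they are chosen jointly. Let the equation have order $n$ and a positive semidefinite quadratic coefficient of rank $m$, put $d=mn-m(m-1)/2$, and start from any stabilizing matrix. If there is a stabilizing solution, then some sequence of at most $\min\{d+1,\,n(n+1)/2\}$ steps reaches it exactly. This bound is sharp for $m=1$. If the closed-loop matrix of the maximal solution has eigenvalues on the imaginary axis, with Jordan blocks of any size, then any prescribed accuracy can be reached in $d+1$ steps, and the convergence can be made arbitrarily fast. The proofs rest on an argument of Borsuk–Ulam type for systems of real quadratic equations. They establish that the step sizes exist, but do not give an inexpensive general rule for computing them.

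**Key words.** continuous algebraic Riccati equations, Newton's method, step size control, finite termination, critical case, Borsuk–Ulam theorem

**AMS subject classifications.** 15A24, 65F45, 65H10, 55M20, 93B40

## 1. Introduction

We are concerned with the continuous algebraic Riccati equation (CARE)

$$\mathcal R(X)=XDX-XA-A^TX-C=0. \tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$, while $C$, $D$, and $X$ belong to the space $\mathcal S$ of real symmetric matrices of order $n$. Inequalities in $\mathcal S$ refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. A matrix or linear operator is *stable* if its spectrum lies in the open left half-plane. We call $X\in\mathcal S$ *stabilizing* if $A_X=A-DX$ is stable. Such matrices exist exactly when the pair $(A,D)$ is stabilizable (see [15]). Our hypothesis on (1.1) is the usual one:

(H) $\quad D\ge0$, $D\neq 0$, the pair $(A,D)$ is stabilizable, and (1.1) has a symmetric solution.

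The iteration to be studied is the following. It is continued as long as the iterates are stabilizing.

ALGORITHM 1.1. Newton's method with step sizes

1. *Take a stabilizing $X_0\in\mathcal S$.*
2. *For $k=0,1,\dots$:*
   *determine $N_k$ from $A_{X_k}^TN_k+N_kA_{X_k}=\mathcal R(X_k)$;*
   *select $t_k\in[0,2]$;*
   *set $X_{k+1}=X_k+t_kN_k$.*

The choice $t_k\equiv1$ is Newton's method, for which the following result is classical (see [14], [15]).

THEOREM 1.2. *Under* (H), *equation* (1.1) *has a maximal symmetric solution $X_+$, and the spectrum of $A-DX_+$ lies in the closed left half-plane. For $t_k\equiv1$ all iterates are stabilizing, and $X_1,X_2,\dots$ decrease to $X_+$. They converge quadratically if $X_+$ is stabilizing.*

Benner and Byers [1] proposed taking for $t_k$ a minimizer of the Frobenius norm of $\mathcal R(X_k+tN_k)$ on $[0,2]$. For stabilizing $X_+$, they showed that every step size in this interval preserves stability. They proved quadratic convergence when, in addition, $(A,D)$ is controllable and the step sizes stay away from zero. Guo and Laub [10] showed that stabilizability can replace controllability. Line searches have since become part of solvers for large equations (see [2], [17]).

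*Remark* 1.1. The equation is called *critical* if $A-DX_+$ has eigenvalues on the imaginary axis. When these are semisimple, Guo and Lancaster [9] proved that Newton's method converges quadratically or else linearly with rate $1/2$. In the linear case they obtained a large gain from one final step of size $2$. Nonsemisimple eigenvalues are singled out as an open case in [10, Remark 1.1]. General techniques for accelerating Newton's method at a singular root, such as overrelaxation [7], [13] and Anderson acceleration [5], are local and require regularity conditions on the singularity. For doubling algorithms, linear convergence with rate $1/2$ is obtained in [11] under assumptions on the partial multiplicities.

These results leave open how much step size control is able to accomplish. We take up this question by choosing several step sizes together. Put

$$m=\operatorname{rank}D,\qquad d=mn-\frac{m(m-1)}2,\qquad \kappa=\min\Big\{d+1,\ \frac{n(n+1)}2\Big\}. \tag{1.2}$$

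Under (H), and for every stabilizing $X_0$, we prove the following.

- If $X_+$ is stabilizing, there are step sizes in $[0,2]$ for which $X_\kappa=X_+$ (Theorem 3.2). For controllable equations with $m=1$, almost every $X_0$ needs all $\kappa$ steps (Theorem 3.4).
- In the critical case, whatever the Jordan structure, there are step sizes in $(0,2)$ for which all errors from step $d+1$ onward lie below an arbitrarily prescribed positive sequence (Theorem 4.5).

These step counts depend on neither the conditioning of the equation nor the quality of $X_0$. The first result is a nonlinear counterpart of the finite termination of Richardson's iteration with suitable parameters, and we know of no earlier result of this kind for $n>1$. It also holds for Riccati equations with state-dependent noise. All statements concern exact arithmetic. The step sizes depend on the equation and on $X_0$, and we have formulas for them only in special cases.

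## 2. Exploiting the double Newton step

Let $V$ be a finite-dimensional real vector space, let $\Omega$ be any subset of $V$, and let $N:\Omega\to V$ be continuous. Consider the steps

$$x_{j+1}=x_j+t_jN(x_j),\qquad 0\le t_j\le2 .$$

We say that $N$ has the *reflection property* if

$$N\big(x+2N(x)\big)=-N(x)\quad\text{whenever } x\in\Omega \text{ and } x+2N(x)\in\Omega. \tag{2.1}$$

In other words, two consecutive steps of size $2$ cancel.

LEMMA 2.1. *Let $F:V\to V$ be a polynomial map of degree at most two whose derivative is invertible at each point of $\Omega$. Then $N(x)=-F'(x)^{-1}F(x)$ has the reflection property.*

*Proof.* Write $F(x)=c+Lx+Q(x,x)$ with $L$ linear and $Q$ symmetric and bilinear. The classical polar form

$$2F(x)+F'(x)(y-x)=2c+L(x+y)+2Q(x,y)$$

is symmetric in $x$ and $y$. For $x,y\in\Omega$, its vanishing is therefore equivalent both to $y=x+2N(x)$ and to $x=y+2N(y)$. □

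We will combine (2.1) with a topological lemma. Let $\mathbb T^k$ be the torus of points $z=(z_1,\dots,z_k)$ with $z_j=c_j+is_j$ and $|z_j|=1$. Let $\gamma_j$ be the map that replaces $z_j$ by $-z_j$ and, if $j<k$, also replaces $z_{j+1}$ by $\bar z_{j+1}$. The proof below, which counts the zeros of one model map, is a standard way of obtaining theorems of Borsuk–Ulam type (see [4], [16]).

LEMMA 2.2. *Let $k\ge1$, and let $h:\mathbb T^k\to\mathbb R^k$ be continuous with*

$$h\circ\gamma_j=h\quad(j<k),\qquad h\circ\gamma_k=-h. \tag{2.2}$$

*Then $h$ has a zero.*

*Proof.* The $\gamma_j$ are commuting involutions. A product of distinct generators whose smallest index is $j$ sends $z_j$ to $-z_j$. Hence they generate a group $G$ of order $2^k$ that acts freely, and $\mathbb T^k/G$ is a closed smooth $k$-manifold. Let $G$ act on $\mathbb R^k$ by the signs in (2.2). The maps satisfying (2.2) are then the sections of the rank $k$ vector bundle $(\mathbb T^k\times\mathbb R^k)/G$ over this manifold.

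Define $u:\mathbb T^k\to\mathbb R^k$ by

$$u_l(z)=c_l\,s_{l+1}\cdots s_k\quad(l<k),\qquad u_k(z)=c_k .$$

For $j<k$, the map $\gamma_j$ changes the signs of $c_j$, $s_j$, and $s_{j+1}$, and each $u_l$ contains either two or none of these factors. The map $\gamma_k$ changes the signs of $c_k$ and $s_k$, and each $u_l$ contains exactly one of them. Thus $u$ satisfies (2.2).

Reading the components from last to first, we find that $u(z)=0$ exactly when $c_1=\dots=c_k=0$. These $2^k$ points form one orbit. Near each of them $c_1,\dots,c_k$ are local coordinates, and the Jacobian of $u$ at the zero is diagonal with entries $\pm1$. So the section $u$ meets the zero section once, transversally.

Any two smooth sections are homotopic, and the intersection number modulo $2$ is a homotopy invariant [8, Chapter 2]. Every smooth section therefore has a zero. If $h$ had none, neither would a sufficiently close smooth section. □

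The next theorem says that $k$ step sizes suffice to impose any $k$ linear conditions on the correction.

THEOREM 2.3. *Let $N$ have the reflection property, and suppose that no sequence of at most $k$ steps leads from $x_0\in\Omega$ to a point outside $\Omega$. Then for every subspace $V_0\subseteq V$ of codimension $k$ there are $t_0,\dots,t_{k-1}\in[0,2]$ such that $N(x_k)\in V_0$.*

*Proof.* The case $k=0$ is trivial. Put $M(x)=x+N(x)$, and for $j\le k$ let $\Omega_j\subseteq\Omega$ be the set of points reached from $x_0$ in $j$ steps. We construct continuous maps $p_j,v_j:\mathbb T^j\to V$ such that, at each point of $\mathbb T^j$,

$$(p_j,v_j)=\big(M(x),\pm N(x)\big)\quad\text{for some }x\in\Omega_j. \tag{2.3}$$

Begin with $(p_0,v_0)=(M(x_0),N(x_0))$. Given $(p_{j-1},v_{j-1})$ and $z_j=c_j+is_j$, choose $\eta\in\{1,-1\}$ with $\eta c_j\ge0$, and set

$$y=p_{j-1}+\eta s_jv_{j-1},\qquad p_j=M(y),\qquad v_j=\eta N(y). \tag{2.4}$$

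By (2.3) for $j-1$, we have $y=x+(1\pm\eta s_j)N(x)$ with $x\in\Omega_{j-1}$. Hence $y\in\Omega_j$, and (2.3) holds for $j$.

The sign $\eta$ is ambiguous only when $c_j=0$. The two candidates for $y$ are then $x$ and $x+2N(x)$. By (2.1), they have the same value of $M$ and opposite values of $N$, so both signs give the same pair $(p_j,v_j)$. This pair is continuous on each of the closed sets $c_j\ge0$ and $c_j\le0$, and hence on $\mathbb T^j$.

Replacing $z_j$ by $-z_j$ reverses both $\eta$ and $s_j$ in (2.4). It therefore fixes $p_j$ and reverses $v_j$. If $j<k$ and $z_{j+1}$ is conjugated at the same time, then $c_{j+1}$ and $s_{j+1}v_j$ are unchanged, and so are all later pairs.

Let $\ell:V\to\mathbb R^k$ be linear with kernel $V_0$. We have shown that $h=\ell\circ v_k$ satisfies (2.2). It has a zero by Lemma 2.2, and (2.3) completes the proof. □

Taking $V_0=\{0\}$ and using Lemma 2.1, we obtain a statement about arbitrary quadratic systems.

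COROLLARY 2.4. *Let $F:\mathbb R^q\to\mathbb R^q$ be a polynomial map of degree at most two. From any starting point, some sequence of at most $q$ Newton steps with sizes in $[0,2]$ leads to a zero of $F$ or to a point at which $F'$ is singular.*

*Remark* 2.1. The number $q$ cannot be lowered. To see this, recall that a semialgebraic map does not raise dimension, and preserves it if its fibers are finite (see [3]). For the system $\xi_i^2=1$, $i=1,\dots,q$, a step maps the positive orthant to itself by $\xi_i\mapsto(1-t/2)\xi_i+t/(2\xi_i)$. This map has finite fibers for each $t$. Hence the positive starting points that can reach the root in $k$ steps form a set of dimension at most $k$.

## 3. Reaching a stabilizing solution

For Riccati equations with a stabilizing solution, the singular alternative in Corollary 2.4 can be excluded. It costs nothing to treat the more general equation

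$$XDX-XA-A^TX-\Pi(X)-C=0, \tag{3.1}$$

where $D\ge0$ and $\Pi:\mathcal S\to\mathcal S$ is linear and preserves positive semidefiniteness. Such equations arise in control problems with state-dependent noise. The derivative of the left side at $X$ is $-\mathcal L_X$, where

$$\mathcal L_X(S)=A_X^TS+SA_X+\Pi(S).$$

We call $X$ stabilizing for (3.1) if $\mathcal L_X$ is stable, and we use the Newton correction $N(X)$ of (3.1) in Algorithm 1.1. For $\Pi=0$ these conventions agree with those of section 1.

We need two known facts about $\mathcal L_X$ (see [6]). First, if $\mathcal L_X$ is stable, then $-\mathcal L_X^{-1}$ preserves positive semidefiniteness. Second, let $\beta$ be the largest real part of an eigenvalue of $\mathcal L_X$. Then $\mathcal L_X^*(Z)=\beta Z$ for some nonzero $Z\ge0$, the adjoint being taken in the trace inner product.

Let $X_+$ be the solution under consideration. Replacing $X$ by $X-X_+$ and $A$ by $A-DX_+$ merely translates the iteration. **In all remaining proofs we therefore assume $C=0$ and $X_+=0$.**

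With $N=N(X)$ and $M=X+N$, the Newton equation then reads

$$\mathcal L_X(M)=-XDX. \tag{3.2}$$

Since $\mathcal L_Y(M)=\mathcal L_0(M)-YDM-MDY$ for every $Y$, equation (3.2) implies

$$\mathcal L_0(M)=MDM-NDN \tag{3.3}$$

and

$$\mathcal L_Y(M)=-YDY-t(2-t)NDN\qquad\text{for } Y=X+tN. \tag{3.4}$$

For $\Pi=0$ the following lemma is due to Benner and Byers [1].

LEMMA 3.1. *Suppose that* (3.1) *has a stabilizing solution $X_+$. If $X$ is stabilizing and $0\le t\le2$, then $Y=X+tN(X)$ is stabilizing.*

*Proof.* By (3.2), $M\ge0$. If $Y$ were not stabilizing, we would have $\mathcal L_Y^*(Z)=\beta Z$ with $\beta\ge0$ and $0\ne Z\ge0$. By (3.4),

$$0\le\beta\operatorname{tr}(MZ)\le-\operatorname{tr}(YDYZ).$$

Hence $DYZ=0$, and so $\mathcal L_0^*(Z)=\mathcal L_Y^*(Z)=\beta Z$. This contradicts the stability of $\mathcal L_0$. □

We can now prove finite termination.

THEOREM 3.2. *Let $D\ge0$, and suppose that* (1.1), *or more generally* (3.1), *has a stabilizing solution $X_+$. For every stabilizing $X_0$ there are $t_0,\dots,t_{\kappa-1}\in[0,2]$ such that Algorithm* 1.1 *gives $X_\kappa=X_+$, where $\kappa$ is defined in* (1.2).

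*Proof.* The subspace

$$\mathcal K=\{S\in\mathcal S: DS=0\}$$

has dimension $(n-m)(n-m+1)/2$, and hence codimension $d$ in $\mathcal S$. By Lemmas 2.1 and 3.1, Theorem 2.3 applies with $\Omega$ the set of stabilizing matrices. It yields $d$ step sizes for which $DN_d=0$.

Let $M=X_d+N_d$. Then $M\ge0$ by (3.2). On the other hand, (3.3) gives $\mathcal L_0(M)=MDM\ge0$, so $M\le0$. Thus $M=0$.

If $m<n$, then $\kappa=d+1$, and we finish with $t_d=1$. If $m=n$, then $\kappa=d$ and $N_d=0$, so $X_d=0$ already. □

*Remark* 3.1. The step sizes can be characterized without reference to $X_+$. Since $X_d+N_d\ge X_+$ for all choices, every global minimizer of $\operatorname{tr}(X_d+N_d)$ over $[0,2]^d$ gives $X_d+N_d=X_+$. We do not claim that this minimization is inexpensive.

From now on $\Pi=0$. Write $D=BB^T$ with $B\in\mathbb R^{n\times m}$, and define

$$T_X(s)=I+B^TX(sI-A)^{-1}B.$$

The next lemma is a polarized form of Kalman's return difference identity [12]. It will be used both for the lower bound and in the critical case.

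LEMMA 3.3. *Let $M,N\in\mathcal S$ satisfy* (3.3), *and put $X=M-N$ and $Y=M+N$. At every point $s$ of the imaginary axis that is not an eigenvalue of $A$,*

$$T_X(s)^*T_Y(s)+T_Y(s)^*T_X(s)=2I.$$

*Proof.* With $S=X+Y$, equation (3.3) becomes

$$XDY+YDX=A^TS+SA. \tag{3.5}$$

Let $R=(sI-A)^{-1}B$, so that $AR=sR-B$. Since $\bar s=-s$, we have $R^*(A^TS+SA)R=-B^TSR-R^*SB$. Consequently

$$T_X^*T_Y+T_Y^*T_X=2I+B^TSR+R^*SB+R^*(XDY+YDX)R=2I.\qquad\square$$

For $m=1$ and $n\ge2$ we have $\kappa=n+1$. We now show that this number is optimal. (For $n=1$, optimality of $\kappa=1$ is obvious.) The proof passes to characteristic polynomials, on which the iteration acts as Newton's method for polynomial spectral factorization (see [18]).

THEOREM 3.4. *Let $D\ge0$ have rank one, let $n\ge2$, and let $(A,D)$ be controllable. Suppose that* (1.1) *has a stabilizing solution $X_+$. Then the stabilizing matrices from which Algorithm* 1.1 *can reach $X_+$ in at most $n$ steps form a set of measure zero in $\mathcal S$.*

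*Proof.* Let $\chi(s)=\det(sI-A)$ and $a_X(s)=\det(sI-A_X)=\chi(s)T_X(s)$. By controllability, the row $B^TX$ and the polynomial $a_X$ determine each other, and $X\mapsto a_X$ is an affine map onto the monic real polynomials of degree $n$. By (3.2), $X+N(X)$ depends only on $a_X$. A step of size $t=2\theta$ thus induces a map

$$a\longmapsto y=(1-\theta)a+\theta b$$

of the stable monic polynomials, where $a=a_X$ and $b=a_{X+2N(X)}$.

This map has finite fibers. For $\theta=1$ it is an involution, by (2.1). For $\theta<1$ we use Lemma 3.3, which gives

$$a(s)b(-s)+a(-s)b(s)=2\chi(s)\chi(-s). \tag{3.6}$$

The polynomial $w=(1-\theta)a-\theta b$ therefore satisfies

$$w(s)w(-s)=y(s)y(-s)-4\theta(1-\theta)\chi(s)\chi(-s).$$

For given $y$, unique factorization leaves finitely many possibilities for $w$, and hence for $a=(y+w)/(2-2\theta)$.

Since zero step sizes are allowed, it suffices to consider exactly $n$ steps. Let $\mathcal Z$ be the semialgebraic set of pairs $(a,\mathbf t)$, with $\mathbf t\in[0,2]^n$, for which these steps carry $a$ to $\chi$. The projection $(a,\mathbf t)\mapsto\mathbf t$ has finite fibers on $\mathcal Z$. Hence $\dim\mathcal Z\le n$, and the part $\mathcal Z_1$ on which some $t_j$ equals $1$ has dimension at most $n-1$. Moreover,

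$$X_n=\prod_{j=0}^{n-1}(1-t_j)\,X_0+\Phi(a_{X_0},\mathbf t)$$

for a semialgebraic map $\Phi$.

Suppose that $X_n=0$. If $(a_{X_0},\mathbf t)\in\mathcal Z_1$, then $a_{X_0}$ lies in a fixed set of dimension at most $n-1$, which confines $X_0$ to a null set. Otherwise $X_0=-\Phi(a_{X_0},\mathbf t)/\prod_j(1-t_j)$ lies in a semialgebraic image of $\mathcal Z\setminus\mathcal Z_1$. That image has dimension at most $n<\dim\mathcal S$. □

We have not determined whether $\kappa$ is optimal for $m\ge2$.

*Remark* 3.2. In the setting of Theorem 3.4, suppose that $A-DX_+$ has distinct real eigenvalues $\lambda_0,\dots,\lambda_{n-1}$. Then the step sizes can be written down. With $a$ and $b$ the polynomials above at step $j$, take

$$t_j=\frac{2a(-\lambda_j)}{a(-\lambda_j)+b(-\lambda_j)}\in(0,2)\quad(0\le j<n),\qquad t_n=1 .$$

By (3.6), step $j$ makes $\lambda_j$ a closed-loop eigenvalue, and later steps preserve it. Hence $DX_n=DX_+$ and $X_{n+1}=X_+$.

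## 4. Treating eigenvalues on the imaginary axis

We now assume (H) and keep the normalization $C=0$, $X_+=0$. The spectrum of $A$ then lies in the closed left half-plane. Let $\mathcal V\subseteq\mathbb R^n$ be the spectral subspace of $A$ for its eigenvalues on the imaginary axis, and let $r=\dim\mathcal V$.

Lemma 3.1 is no longer available, since a step of size $2$ may end on the boundary of the stabilizing set. We will extend the iteration to such boundary points and show that the extended iteration terminates. We then approximate it by runs of Algorithm 1.1.

For $X\in\mathcal S$, let $\mathcal U(X)$ be the real spectral subspace of $A_X$ for the closed right half-plane. Let $\mathcal E$ be the set of $X\in\mathcal S$ for which

$$M(X)=\int_0^\infty e^{\tau A_X^T}XDXe^{\tau A_X}\,d\tau \tag{4.1}$$

is finite, and put $N(X)=M(X)-X$. For stabilizing $X$ this is the Newton correction, by (3.2).

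An exponential polynomial whose exponents lie in the closed right half-plane is square integrable on $(0,\infty)$ only if it vanishes. Hence $X\in\mathcal E$ if and only if $DX$ vanishes on $\mathcal U(X)$. For such $X$ the following hold.

- The function $B^TXe^{\tau A_X}$ decays exponentially, so (3.2)–(3.4) remain valid.
- We have $A_X=A$ on $\mathcal U(X)$, so $\mathcal U(X)$ is an $A$-invariant subspace of $\mathcal V$.
- The matrix $M(X)$ vanishes on $\mathcal U(X)$.

For an $A$-invariant subspace $\mathcal U\subseteq\mathcal V$, define

$$\mathcal S_{\mathcal U}=\{S\in\mathcal S: DS\,\mathcal U=\{0\}\},\qquad \mathcal E_{\mathcal U}=\{X\in\mathcal E:\mathcal U(X)=\mathcal U\}\subseteq\mathcal S_{\mathcal U}.$$

Thus $\mathcal E_{\{0\}}$ is the set of stabilizing matrices.

LEMMA 4.1. *Let $X\in\mathcal E$, $0\le t\le2$, and $Y=X+tN(X)$.*

(a) *$Y\in\mathcal E$ and $0\le M(Y)\le M(X)$.*

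(b) *$\mathcal U(Y)\supseteq\mathcal U(X)$, with equality if $t<2$.*

(c) *For each $\mathcal U$, the map $N:\mathcal E_{\mathcal U}\to\mathcal S_{\mathcal U}$ is continuous and has the reflection property.*

*Proof.* Write $M=M(X)$ and $N=N(X)$. Integration of (3.4) gives, for $\sigma>0$,

$$\int_0^\sigma e^{\tau A_Y^T}\big(YDY+t(2-t)NDN\big)e^{\tau A_Y}d\tau=M-e^{\sigma A_Y^T}Me^{\sigma A_Y}\le M. \tag{4.2}$$

This proves (a).

The matrix $DY=(1-t)DX+tDM$ vanishes on $\mathcal U(X)$. So $A_Y=A_X$ there, and $\mathcal U(X)\subseteq\mathcal U(Y)$. If $0<t<2$, then (4.2) shows that both $DY$ and $DN$ vanish on $\mathcal U(Y)$. So does $DX$, and the opposite inclusion follows in the same way. The case $t=0$ is trivial. This proves (b).

For (c), let $X\in\mathcal E_{\mathcal U}$. Both $X$ and $M$ lie in $\mathcal S_{\mathcal U}$, and hence so does $N$. Let the columns of $W$ be an orthonormal basis of $\mathcal U^\perp$. Then $W^TA_XW$ is stable, and $M=W\overline MW^T$, where

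$$(W^TA_XW)^T\,\overline M+\overline M\,(W^TA_XW)=-W^TXDXW. \tag{4.3}$$

(If $\mathcal U=\mathbb R^n$, then $M=0$.) This Lyapunov equation is nonsingular, which gives continuity. Finally, suppose that $t=2$ and $Y\in\mathcal E_{\mathcal U}$. Since $M$ vanishes on $\mathcal U(Y)$, we have $e^{\sigma A_Y^T}Me^{\sigma A_Y}\to0$. Then (4.2) yields $M(Y)=M$, that is, $N(Y)=-N$. □

By Lemma 4.1, the steps $X_{k+1}=X_k+t_kN(X_k)$ with $0\le t_k\le2$ can be continued indefinitely in $\mathcal E$. We call such a sequence an *extended run*. If $X_0$ is stabilizing and all $t_k<2$, it is a run of Algorithm 1.1.

LEMMA 4.2. *For every stabilizing $X_0$ there are an extended run with step sizes in $(0,2]$ and indices $k_0\le k_1$ such that*

$$k_0\le mr,\quad X_{k_0}\in\mathcal E_{\mathcal V},\qquad k_1\le d,\quad M(X_{k_1})=0.$$

*Proof.* Suppose that the current iterate lies in $\mathcal E_{\mathcal U}$ with $\mathcal U\ne\mathcal V$. Among the $A$-invariant subspaces $\mathcal U'$ with $\mathcal U\subsetneq\mathcal U'\subseteq\mathcal V$, choose one that minimizes

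$$k=\dim\mathcal S_{\mathcal U}-\dim\mathcal S_{\mathcal U'}.$$

We claim that $N(X)\notin\mathcal S_{\mathcal U'}$ for every $X\in\mathcal E_{\mathcal U}$. After complexifying the subspaces, choose $v\in\mathcal U'\setminus\mathcal U$ with $Av-\lambda v\in\mathcal U$ and $\operatorname{Re}\lambda=0$. Since $M=M(X)$ vanishes on $\mathcal U$, equation (3.3) gives

$$0=v^*(A^TM+MA)v=\|B^TMv\|^2-\|B^TN(X)v\|^2 .$$

If $DN(X)v=0$, then $DMv=0$, and so $DXv=0$. Then $A_Xv-\lambda v\in\mathcal U$, although $A_X$ induces a stable map on the quotient by $\mathcal U$. This contradiction proves the claim.

Apply Theorem 2.3 with $V=\mathcal S_{\mathcal U}$, $\Omega=\mathcal E_{\mathcal U}$, and $V_0=\mathcal S_{\mathcal U'}$. By the claim, its conclusion fails. Hence some sequence of at most $k$ steps leaves $\mathcal E_{\mathcal U}$. By Lemma 4.1, it enters a set $\mathcal E_{\mathcal U''}$ with $\mathcal U\subsetneq\mathcal U''\subseteq\mathcal V$. By the minimality of $k$, the number of steps used is at most $\dim\mathcal S_{\mathcal U}-\dim\mathcal S_{\mathcal U''}$.

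Starting with $\mathcal U=\{0\}$ and repeating this argument, we arrive in $\mathcal E_{\mathcal V}$ after

$$k_0\le\dim\mathcal S-\dim\mathcal S_{\mathcal V}\le mr$$

steps. The last inequality holds because $\mathcal S_{\mathcal V}$ is the kernel of $S\mapsto B^TS|_{\mathcal V}$.

No step leaves $\mathcal E_{\mathcal V}$. By Theorem 2.3, a further $\dim\mathcal S_{\mathcal V}-\dim\mathcal K$ steps lead to an iterate with $DN=0$. The total number of steps is at most $\dim\mathcal S-\dim\mathcal K=d$. At this iterate, (3.3) reads $A^TM+MA=MDM$, so $e^{\tau A^T}Me^{\tau A}$ is nondecreasing in $\tau$. It starts at $M\ge0$, and it tends to zero because $M$ vanishes on $\mathcal V$. Thus $M=0$. Steps of size zero may be deleted. □

To replace the steps of size $2$ by slightly shorter ones, we need a continuity property of $M$ across the sets $\mathcal E_{\mathcal U}$. Let $J$ be the imaginary axis with the eigenvalues of $A$ removed. For $X\in\mathcal E$ put

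$$\mu(X)=\inf\{\|T_X(s)u\|^2:\ s\in J,\ u\in\mathbb C^m,\ \|u\|=1\}.$$

Since $T_X$ is affine in $X$, Lemma 3.3 gives, for $0\le\theta\le1$,

$$\mu\big(X+2\theta N(X)\big)\ge\theta^2\mu\big(X+2N(X)\big)+2\theta(1-\theta). \tag{4.4}$$

LEMMA 4.3. *We have $\mu(X)>0$ for all $X\in\mathcal E$. If $X^{(\nu)}\to X$ in $\mathcal E$ and $\inf_\nu\mu(X^{(\nu)})>0$, then $M(X^{(\nu)})\to M(X)$.*

*Proof.* For $X\in\mathcal E$ the matrix $A_X$ has no eigenvalue in $J$. The rational function $H_X(s)=B^TX(sI-A_X)^{-1}$ is the Laplace transform of the exponentially decaying function $B^TXe^{\tau A_X}$, so it is bounded on $J$. As $T_X^{-1}=I-H_XB$, it follows that $\mu(X)>0$ and that

$$\|H_X(s)B\|\le1+\mu(X)^{-1/2},\qquad s\in J.$$

Fix a stabilizing matrix $Z$. From $sI-A_Z=(sI-A_X)-D(X-Z)$ we obtain

$$H_X(s)=\big[B^TX-H_X(s)BB^T(X-Z)\big](sI-A_Z)^{-1}.$$

Consequently $\|H_{X^{(\nu)}}(s)\|\le c\,\|(sI-A_Z)^{-1}\|$ on $J$, with $c$ independent of $\nu$. The right side is square integrable on the imaginary axis, and $H_{X^{(\nu)}}\to H_X$ pointwise on $J$. By Plancherel's theorem and (4.1),

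$$M(X)=\frac1{2\pi}\int_{-\infty}^\infty H_X(i\omega)^*H_X(i\omega)\,d\omega ,$$

so dominated convergence finishes the proof. □

LEMMA 4.4. *Let $X_0,\dots,X_k$ be an extended run with step sizes in $(0,2]$, and let $\varepsilon>0$. The step sizes that equal $2$ can be replaced by numbers in $(0,2)$ in such a way that each iterate changes by less than $\varepsilon$.*

*Proof.* We use induction on $k$, for all initial matrices in $\mathcal E$ at once. There is nothing to prove for $k=0$.

Apply the induction hypothesis to $X_1,\dots,X_k$ with tolerance $\varepsilon/2$. It gives step sizes $\tilde t_1,\dots,\tilde t_{k-1}\in(0,2)$ and iterates $\tilde X_1=X_1,\tilde X_2,\dots,\tilde X_k$. If $t_0<2$, we are done.

If $t_0=2$, take numbers $t^{(\nu)}\in[1,2)$ tending to $2$. Let $X^{(\nu)}_j$ be the run from $X_0$ with step sizes $t^{(\nu)},\tilde t_1,\dots,\tilde t_{k-1}$. Clearly $X_1^{(\nu)}\to X_1$. By (4.4),

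$$\mu(X^{(\nu)}_1)\ge\tfrac14\mu(X_1),\qquad \mu(X^{(\nu)}_{j+1})\ge\tfrac12\tilde t_j(2-\tilde t_j)\quad(1\le j<k).$$

These bounds are positive and independent of $\nu$. Successive applications of Lemma 4.3 show that $X_j^{(\nu)}\to\tilde X_j$ for $j=1,\dots,k$. It remains to take $\nu$ large. □

We are ready for the main result in the critical case. Its second part shows that only the first $mr$ step sizes need to differ from $1$ in order to recover the usual speed of Newton's method down to a given tolerance.

THEOREM 4.5. *Assume* (H), *and let $X_0$ be stabilizing. Let $r$ be the number of eigenvalues of $A-DX_+$ on the imaginary axis, counted with algebraic multiplicity.*

(a) *For every sequence of positive numbers $\varepsilon_k$ there are step sizes $t_k\in(0,2)$ for which all iterates of Algorithm* 1.1 *are stabilizing and*

$$\|X_k-X_+\|\le\varepsilon_k\qquad\text{for all }k\ge d+1 .$$

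(b) *There are $k_0\le mr$, $c>0$, and $\rho\in(0,1)$, depending only on the equation and on $X_0$, with the following property. For every $\varepsilon>0$ there are $t_0,\dots,t_{k_0-1}\in(0,2)$ such that, with $t_k=1$ for $k\ge k_0$,*

$$\|X_{k_0+j}-X_+\|\le\varepsilon+c\rho^{2^j}\qquad\text{for all }j\ge1 .$$

*Proof.* (a) Put $q=d+1$. Continue the run of Lemma 4.2 from index $k_1$ by unit steps until it has $q$ steps. It ends at $0$. By Lemma 4.4, from any stabilizing matrix there is therefore a block of $q$ steps with sizes in $(0,2)$, the last equal to $1$, whose end point is arbitrarily small.

That end point is stabilizing, so such blocks can be concatenated. We choose them so that

$$\|X_{jq}\|\le\frac1{2q}\min\{\varepsilon_k: jq\le k<(j+1)q\},\qquad j=1,2,\dots.$$

Since $X_{jq}=M(X_{jq-1})$, Lemma 4.1(a) gives $0\le M(X_k)\le X_{jq}$ for $k\ge jq$. From $X_{k+1}=(1-t_k)X_k+t_kM(X_k)$ we then get

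$$\|X_{k+1}\|\le\|X_k\|+2\|X_{jq}\|.$$

Hence $\|X_k\|\le 2q\|X_{jq}\|\le\varepsilon_k$ for $jq\le k<(j+1)q$.

(b) Continue the run of Lemma 4.2 from index $k_0$ by unit steps, and denote it by $\hat X_k$. Let the columns of $W$ be an orthonormal basis of $\mathcal V^\perp$. For $j\ge1$ we have $\hat X_{k_0+j}=WY_jW^T$. By (4.3), the $Y_j$ are stabilizing Newton iterates for

$$Y\overline DY-Y\overline A-\overline A^TY=0,\qquad \overline A=W^TAW,\quad\overline D=W^TDW .$$

Since $\overline A$ is stable, the maximal solution of this equation is $0$, and it is stabilizing. Theorem 1.2 gives $\|\hat X_{k_0+j}\|\le c\rho^{2^j}$ for $j\ge1$, with suitable $c$ and $\rho$. (If $r=n$, these iterates are zero.)

Choose $j_0\ge1$ with $c\rho^{2^{j_0}}\le\varepsilon/2$, and apply Lemma 4.4 to the first $k_0+j_0$ steps with tolerance $\varepsilon/2$. This proves the estimate for $j\le j_0$. For $j>j_0$, Lemma 4.1(a) gives $0\le X_{k_0+j}\le X_{k_0+j_0}$, and the last matrix has norm at most $\varepsilon$. □

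Two features of Theorem 4.5 cannot be avoided: some step sizes must be close to $2$, and the tolerance cannot in general be zero.

PROPOSITION 4.6. *Assume* (H), *let the equation be critical, and let $X_0$ be stabilizing.*

(a) *There is $c>0$ such that every run of Algorithm* 1.1 *from $X_0$ satisfies*

$$\|X_k-X_+\|\ge c\prod_{j<k}(1-t_j/2).$$

(b) *If some eigenvalue of $A-DX_+$ on the imaginary axis is not semisimple, then no run of Algorithm* 1.1 *reaches $X_+$.*

*Proof.* Let $Av=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda=0$. If $X$ is stabilizing, then $B^TXv\ne0$. For $Y=X+2N(X)$, equation (3.5) gives $\operatorname{Re}\,(B^TXv)^*(B^TYv)=0$. Hence

$$\|B^T(X+tN(X))v\|\ge(1-t/2)\,\|B^TXv\|,$$

and (a) follows.

By this inequality, a step from a stabilizing $X$ to $0$ must have size $2$. Then $X=2M(X)\ge0$, and (3.5) gives $A^TX+XA=0$. In case (b) we can choose $v$ so that $Aw=\lambda w+v$ for some $w$. We obtain $0=v^*(A^TX+XA)w=v^*Xv$. Thus $Xv=0$, a contradiction. □

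In particular, step sizes that stay away from $2$, including those of Newton's method, give at best linear convergence in the critical case.

*Remark* 4.1. Let $m=1$, and let zero be the only eigenvalue of $A-DX_+$ on the imaginary axis. Then $k=1$ at each stage before $\mathcal E_{\mathcal V}$ in the proof of Lemma 4.2, and by Lemma 4.1(b) the step taken has size $2$. The initial phase in Theorem 4.5(b) thus consists of at most $r$ consecutive steps of size slightly less than $2$. This extends the double step of [9] to a Jordan block.

As an illustration, take

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad C=0,$$

so that $X_+=0$ and $d=2$. A matrix $X$ with last row $(\beta,\alpha)$ is stabilizing when $\alpha,\beta>0$, and then

$$M(X)=\frac12\begin{pmatrix}\beta^2/\alpha&\beta\\ \beta&\alpha+\beta/\alpha\end{pmatrix}.$$

Start with $\alpha=\beta=1$. Newton's method gives $\beta_k=2^{-k}$, and hence $\|X_{k+1}\|\ge\alpha_{k+1}\ge2^{-k/2}$. By contrast, two steps of size $2-2\delta$ produce the last rows $(\delta,1)$ and $(\delta^2,\,2\delta-\delta^2)$. A unit step then gives $\|X_3\|=\tfrac54\delta+O(\delta^2)$ as $\delta\to0$.
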